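# Stabilizing Approximate Message Passing beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized approximate message passing (GAMP) is a standard algorithm for Bayesian inference in generalized linear models, but it can diverge when the design matrix is not i.i.d. Damping is the usual remedy. Existing guarantees for arbitrary matrices need Gaussian or log-concave models, which excludes spike-and-slab priors, discrete priors, and phase retrieval. We remove this restriction. We first analyze a damping rule that averages first and second moments and uses two truncations. We then show that, with constant damping, the resulting single-loop algorithm converges to a fixed point of GAMP for every matrix, every prior whose Gaussian tilts form a regular exponential family, and every smooth positive likelihood. For linear models, and for a broad class of nonlinear models with bounded priors, we give explicit damping constants that depend on neither the dimension nor the initial state. Finally, we show that damping only the means can fail for every choice of damping constants.

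## 1 Introduction

Approximate message passing (AMP; Donoho et al., 2009) and its generalization GAMP (Rangan, 2011) estimate a vector $x$ with independent entries from noisy, possibly nonlinear observations of $Ax$. An iteration costs four matrix-vector products and some scalar computations. When $A$ is large with i.i.d. centered Gaussian entries, a scalar recursion describes the iterates (Bayati & Montanari, 2011), and the estimate is often Bayes optimal (Barbier et al., 2019). For other matrices the algorithm can diverge. A small nonzero mean in the entries is enough (Caltagirone et al., 2014).

In practice one *damps* the iteration, moving only part of the way to the next iterate. Rangan et al. (2019a) prove that enough damping gives global convergence when the prior and the likelihood are Gaussian. They also prove local stability for strictly log-concave models with frozen variances. Rangan et al. (2017) treat smooth, strictly log-concave models with a different algorithm, which has two nested loops and a least-squares step. Neither result covers Bernoulli–Gaussian compressed sensing, the basic application of Bayesian AMP. Vila et al. (2015) point out that global convergence for generic matrices, priors, and likelihoods is not understood, and they propose an adaptive damping heuristic without a guarantee.

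In this paper, we show that a suitably damped GAMP converges for every matrix, with no log-concavity assumption. We separate the state into a slow part, the posterior moments, and a fast part, the Onsager memory. When the slow part is held fixed, the fast part solves decoupled monotone scalar equations. When these equations are solved, the slow part moves in a descent direction of the Bethe free energy. One fast update per slow update turns out to be enough.

We make two contributions. First, we give a convergence theorem for *moment damping* (Section 3). It yields convergence of the whole sequence to one fixed point, together with an $O(1/T)$ bound on the smallest residual in $T$ iterations. Second, we verify its assumptions for linear models (Section 4) and generalized linear models (Section 5). To our knowledge, these are the first global convergence guarantees for a form of GAMP with an arbitrary matrix and a model that is not log-concave. Section 6 shows that the variances have to be damped, and that our threshold for linear models has the right dependence on $\|A\|$.

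## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms. Products, squares, minima, and maxima of vectors are entrywise. Let $A\in\mathbb R^{M\times N}$ have no zero row, since such a row can be deleted. Set $S_{ij}\doteq A_{ij}^2$. The row and column sums of $S$ are at most $\|A\|^2$, so $\|S\|\le\|A\|^2$. The posterior of interest is proportional to
$$\prod_{i=1}^M\ell_i\big((Ax)_i\big)\prod_{j=1}^N P_j(dx_j),$$
where the $P_j$ are probability measures on $\mathbb R$ and the $\ell_i$ are likelihoods.

**Priors.** Define $\Lambda_j(h,\lambda)\doteq\log\int e^{hx-\lambda x^2/2}P_j(dx)$.

**Assumption 2.1.** No $P_j$ is a point mass, and each set $\{\Lambda_j<\infty\}$ is open.

This set is then $\mathbb R\times(\lambda_j^c,\infty)$ for some $\lambda_j^c\in[-\infty,0)$. The assumption covers all nondegenerate priors that have bounded support or are finite mixtures of Gaussians and point masses. The *denoiser* $\mathrm{den}_j(h,\lambda)$ returns the mean and variance of the tilted law proportional to $e^{hx-\lambda x^2/2}P_j(dx)$. We allow $\lambda\le0$ whenever this law exists.

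**Likelihoods.** The scale of $\ell_i$ is irrelevant, so we normalize it.

**Assumption 2.2.** Each $\ell_i$ takes values in $(0,1]$ and has four bounded continuous derivatives.

Examples include Gaussian, Gaussian-mixture, and Student noise, logistic and probit regression, and phase retrieval with $y=|z+\text{Gaussian noise}|$. For $\tau\ge0$ and $\xi\sim\mathcal N(0,1)$, let
$$Z_i(p,\tau)\doteq\mathbb E\,\ell_i(p+\sqrt\tau\xi),\qquad g_i\doteq\partial_p\log Z_i,\qquad w_i\doteq-\partial_p^2\log Z_i .$$

**GAMP.** The state of sum-product GAMP consists of means $m\in\mathbb R^N$, variances $v\in\mathbb R^N$, and a memory $s\in\mathbb R^M$. One iteration replaces $(m,v,s)$ by $(\hat m,\hat v,\hat s)$, where
$$\begin{aligned}&\tau=Sv,\qquad p=Am-\tau s,\qquad \hat s=g(p,\tau),\\&\lambda=S^\top w(p,\tau),\qquad(\hat m,\hat v)=\mathrm{den}(\lambda m+A^\top\hat s,\ \lambda).\end{aligned}\tag{1}$$
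A *fixed point of GAMP* is a state that (1) maps to itself.

**Free energy.** Let $\mu\doteq(m,q)$, where $q\doteq v+m^2$ is the vector of second moments. For $\eta=(h,-\lambda/2)$, write $\Lambda(\eta)\doteq\sum_j\Lambda_j(h_j,\lambda_j)$, and let
$$G(\mu)\doteq\sup_\eta\ \langle\eta,\mu\rangle-\Lambda(\eta).$$
The function $G$ is convex and nonnegative. It vanishes at the moments of the prior.

By Lemma 2 in Section B, the equation $s=g_i(z-\tau s,\tau)$ has a unique solution $s_i^*(z,\tau)$. Define
$$\Psi_i(z,\tau)\doteq-\log Z_i(z-\tau s_i^*,\tau)-\tfrac12\tau (s_i^*)^2,$$
$$E(\mu)\doteq\sum_i\Psi_i\big((Am)_i,(Sv)_i\big),\qquad F\doteq G+E.$$
We abbreviate $s^*(Am,Sv)$ to $s^*(\mu)$, and set $F=\infty$ wherever $G=\infty$. The function $F$ is the large-system Bethe free energy of Krzakala et al. (2014) and Rangan et al. (2016), written in terms of moments. It is not convex in general.

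## 3 Analysis of Moment Damping

We study Algorithm 1, which has the same cost per iteration as (1). A superscript $+$ denotes the value at the next state.

> **Algorithm 1: GAMP with Moment Damping**
>
> **Input:** $\alpha,\beta\in(0,1]$, floors $\underline\lambda_j\ge-\infty$, a cap $\bar v\le\infty$, and an initial state $(m,v,s)$.
>
> **Repeat:**
> 1. $\tau\doteq Sv$ and $p\doteq Am-\tau s$
> 2. $s^+\doteq s+\alpha\,(g(p,\tau)-s)$
> 3. $\lambda\doteq S^\top w(p,\tau)$ and $\tilde\lambda\doteq\max\{\lambda,\underline\lambda\}$
> 4. $(\hat m,\hat v)\doteq\mathrm{den}(\tilde\lambda m+A^\top s^+,\ \tilde\lambda)$
> 5. $m^+\doteq m+\beta(\hat m-m)$
> 6. $v^+\doteq\min\{\bar v,\ v+\beta(\hat v-v)+\beta(1-\beta)(\hat m-m)^2\}$

Let $\hat\mu\doteq(\hat m,\hat v+\hat m^2)$ be the proposed moments. Before the cap is applied, lines 5 and 6 produce exactly
$$\mu^\beta\doteq(1-\beta)\mu+\beta\hat\mu .$$
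The proposal is $\hat\mu=\nabla\Lambda(\eta)$, where $\eta\doteq(\tilde\lambda m+A^\top s^+,-\tilde\lambda/2)$. For a state $X=(\mu,s)$ and a fixed scale $c>0$, define
$$d\doteq\hat m-m,\qquad u\doteq\hat v+d^2-v,$$
$$D\doteq G(\mu)+\Lambda(\eta)-\langle\eta,\mu\rangle,\qquad\varepsilon\doteq c\,\|s-s^*(\mu)\|.$$
The last two quantities are our residuals. The Bregman divergence $D\ge0$ vanishes exactly when $\hat\mu=\mu$, and $\varepsilon$ vanishes exactly when $s^+=s$.

Our Lyapunov function is $V\doteq F+\varepsilon^2$. Fix a finite level $V_0$ and let
$$\mathcal K\doteq\{X: V(X)\le V_0,\ v\le\bar v\}.$$
This set is compact by Lemmas 2 and 3. The value of $V$ is finite at the usual initial state, which consists of the prior moments and $s=0$. It is also finite after any iteration of (1).

**Assumption 3.1.** On $\mathcal K$, for every $j$ we have $\tilde\lambda_j>\lambda_j^c$, and $u_j>0$ whenever $\lambda_j\le\underline\lambda_j$.

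The next two assumptions involve constants $K>0$ and $\gamma\in(0,1]$ that do not depend on $\beta$.

**Assumption 3.2.** On $\mathcal K$, $\ \varepsilon^+\le(1-\gamma)\varepsilon+K\beta\sqrt D$.

**Assumption 3.3.** On $\mathcal K$, $\ F^+\le F-\beta D+K\beta\varepsilon\sqrt D+K^2\beta^2D$.

**Theorem 1** (Convergence of Moment Damping). *Suppose that Assumptions 2.1, 2.2, and 3.1–3.3 hold and that $\beta\le\gamma/(5K^2)$. From every $X_0\in\mathcal K$, the iterates of Algorithm 1 stay in $\mathcal K$ and converge to a fixed point of GAMP. Moreover,*
$$V(X_{t+1})\le V(X_t)-\tfrac12\big(\beta D_t+\gamma\varepsilon_t^2\big),\tag{2}$$
*and therefore*
$$\min_{t<T}\,(D_t+\varepsilon_t^2)\le\frac{2V(X_0)}{\min\{\beta,\gamma\}\,T}.\tag{3}$$

Section A.1 contains the proof. Sections 4 and 5 derive Assumptions 3.1–3.3 from properties of the model, so they are absent from the final results.

The reason for averaging second moments is that $G$ is convex in $\mu$ for every prior. This gives the following inequality, proved in Section A.2.

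**Lemma 1.** *Under Assumptions 2.1, 2.2, and 3.1, every state in $\mathcal K$ satisfies*
$$G(\mu^\beta)\le G(\mu)-\beta D+\beta\langle s^+,Ad\rangle-\tfrac\beta2\langle w(p,\tau),Su\rangle .$$

When $s=s^*(\mu)$, the last two terms cancel the first-order change of $E$.

The two truncations serve different purposes. The *floor* is needed because a likelihood that is not log-concave can make $\lambda_j$ so negative that the denoiser is undefined. A floor at zero would remove all fixed points with a negative $\lambda_j$. We instead place the floor just above $\lambda_j^c$. An active floor then produces a very wide proposal, which cannot equal the current moments. The *cap* is used only in Section 4, where it makes the threshold for $\beta$ independent of the initial state. Neither truncation creates fixed points in $\mathcal K$.

**Corollary 1.** *In the setting of Theorem 1, Algorithm 1 and GAMP have the same fixed points in $\mathcal K$. Suppose also that $\bar v=\infty$. Then a fixed point $(\mu,s)$ with $V<V_0$ is asymptotically stable, among states with finite $V$, if and only if $\mu$ is a strict local minimizer of $F$.*

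Section A.3 contains the proof.

## 4 Application to Linear Models

Let $\ell_i(z)=\exp(-(y_i-z)^2/(2\Delta))$ with $\Delta>0$. We take $\alpha=1$ and use no floor. Lines 2 and 3 then become the usual AMP updates
$$s^+=\frac{y-Am+\tau s}{\Delta+\tau},\qquad\lambda=S^\top\frac1{\Delta+\tau}.$$

**Assumption 4.1.** For all $j$, $h\in\mathbb R$, and $\lambda\ge0$, the variance returned by $\mathrm{den}_j(h,\lambda)$ is at most $\sigma^2$.

A prior supported in $[-B,B]$ satisfies this with $\sigma=B$. The Bernoulli–Gaussian prior $(1-\pi)\delta_0+\pi\mathcal N(0,\nu)$ satisfies it with $\sigma^2=\nu(4+2\log(1/\pi))$, as shown in Section C.1. Define
$$\kappa\doteq\frac{\sigma^2\|A\|^2}{\Delta},\qquad\kappa_r\doteq\frac{\sigma^2\max_i\sum_jA_{ij}^2}{\Delta}\le\kappa .$$

**Theorem 2.** *Suppose that Assumptions 2.1 and 4.1 hold. Let $\bar v=\sigma^2$ and*
$$\beta\le\min\Big\{1,\ \frac1{10\,\kappa(1+\kappa_r)}\Big\}.$$
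*For every $A$, every $y$, and every initial state with $G(\mu_0)<\infty$ and $v_0\le\sigma^2$, Algorithm 1 converges to a fixed point of GAMP. The bound (3) holds with $c=\sqrt\Delta$ and $\gamma=1/(1+\kappa_r)$, and $\|\hat m_t-m_t\|^2\le2\sigma^2D_t$.*

Section A.4 contains the proof. At the usual initial state,
$$V(X_0)\le\frac{3\|y-Am_0\|^2}{2\Delta}+\frac M2\log(1+\kappa_r).$$
With the largest permitted $\beta$, the residual per measurement $(D_t+\varepsilon_t^2)/M$ is at most $\delta$ at some iteration among the first
$$\Big\lceil\frac{20(1+\kappa)(1+\kappa_r)}{\delta}\cdot\frac{V(X_0)}M\Big\rceil .$$
This count is independent of the dimension when $\kappa$ and the initial squared error per measurement, in units of $\Delta$, are bounded. The theorem does not require $y$ to come from the model.

## 5 Application to Generalized Linear Models

**General models.** For other likelihoods, the undamped memory update need not be a contraction, $\lambda$ can be negative, and $E$ need not be concave in $v$. We now use the damping constant $\alpha$ and the floor. Throughout this section $\bar v=\infty$, and $\underline\lambda_j=-\infty$ whenever $\lambda_j^c=-\infty$.

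**Theorem 3.** *Suppose that Assumptions 2.1 and 2.2 hold. Take any $A$ and any finite $V_0$, and let $c=1$. There are $\alpha_0>0$ and, for each $j$ with finite $\lambda_j^c$, a number $\lambda_j^0>\lambda_j^c$ with the following property.*

*For every $\alpha\le\alpha_0$ and all floors $\underline\lambda_j\in(\lambda_j^c,\lambda_j^0]$, there is $\beta_0>0$ such that, for every $\beta\le\beta_0$, Algorithm 1 converges to a fixed point of GAMP from every initial state with $V(X_0)\le V_0$. Furthermore, $\min_{t<T}(D_t+\varepsilon_t^2)=O(1/T)$.*

Section A.5 contains the proof. In particular, GAMP has a fixed point under Assumptions 2.1 and 2.2. Theorem 3 covers sparse phase retrieval and compressed sensing with outliers, in which neither the prior nor the likelihood is log-concave.

**Bounded priors.** The thresholds in Theorem 3 come from compactness, and they depend on $V_0$. A uniform bound on the likelihoods makes them explicit.

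**Assumption 5.1.** Every $P_j$ is supported in $[-B,B]$. For all $i$, $p\in\mathbb R$, $\tau\in[0,B^2\|A\|^2]$, and $k\in\{2,3,4\}$, we have $|\partial_p^k\log Z_i(p,\tau)|\le L^{k/2}$.

The condition on $Z_i$ holds when the ratios $\ell_i^{(k)}/\ell_i$ are bounded for $k\le4$, because $\partial_p^kZ_i/Z_i$ then obeys the same bounds. This covers logistic regression and Student noise. The closed forms of $Z_i$ show that it also holds for Gaussian noise, probit regression, and phase retrieval. In the last case $L$ depends on $\max_i y_i$.

**Theorem 4.** *Suppose that Assumptions 2.1, 2.2, and 5.1 hold. Let*
$$\kappa\doteq\max\{1,LB^2\|A\|^2\},\qquad\alpha=\frac1{2\kappa},\qquad\beta\le\frac1{6480\,\kappa^7}.$$
*From every initial state with $G(\mu_0)<\infty$, Algorithm 1 converges to a fixed point of GAMP. With $c=B\|A\|$,*
$$\min_{t<T}\,(D_t+\varepsilon_t^2)\le\frac{2V(X_0)}{\beta T}.$$

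Section A.6 contains the proof. Neither truncation is used here. We have not optimized the constant or the exponent. At the usual initial state, $V(X_0)$ is a sum of $M$ scalar terms. The bound on the residual per measurement therefore depends only on $\kappa$ and the average of these terms.

## 6 Examples

We first ask whether the variances need damping. The damped GAMP of Rangan et al. (2019a, Algorithm 1) is, up to a sign convention, our Algorithm 1 without truncations and with line 6 replaced by $v^+=\hat v$.

**Proposition 1.** *Let $A$ be the $40\times1$ matrix of ones, let $P_1$ be uniform on $\{-1,0,1\}$, and let $\ell_i(z)=\cosh(z)e^{-z^2/2}$. From the usual initial state, the iteration with $v^+=\hat v$ fails to converge for every $\alpha,\beta\in(0,1]$.*

This is a phase retrieval model with observations $|z+\xi|=1$. It satisfies Assumption 5.1, so moment damping does converge on it.

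We next examine the threshold in Theorem 2. The example uses a matrix with nonzero mean, a source of instability identified by Caltagirone et al. (2014).

**Proposition 2.** *For every $\kappa\ge5$, there are a linear model with this value of $\kappa$ and $\kappa_r\le1/4$, and an initial state allowed by Theorem 2, for which Algorithm 1 diverges whenever $\beta\ge5/\kappa$.*

Theorem 2 gives convergence on the same model for $\beta\le0.08/\kappa$. Its threshold is thus optimal in the worst case, up to a constant factor, when $\kappa_r$ is bounded. Sections C.2 and C.3 prove the two propositions.

## 7 Discussion and Related Work

Our theorems concern convergence of the algorithm. They do not say that the limit minimizes $F$ globally, or that it approximates the true posterior well for a structured matrix. They exclude noiseless channels and priors with heavier than Gaussian tails. For such priors, the denoiser is undefined at every negative $\lambda$. We also do not analyze the adaptive rule of Vila et al. (2015).

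The closest results are those of Rangan et al. (2017, 2019a), described in Section 1. Compared with them, we need no convexity, no inner loop, and no frozen variances. Other ways of stabilizing GAMP include sequential updates (Manoel et al., 2015) and alternating minimization of an augmented Lagrangian (Thomas et al., 2023). We know of no convergence proof for these methods in our setting. Vector AMP (Rangan et al., 2019b) is a different algorithm whose guarantees concern large rotationally invariant matrices. Celentano et al. (2023) also write the free energy in terms of first and second moments. They prove local convergence of natural gradient descent for linear models with i.i.d. Gaussian designs.

For loopy belief propagation, Yuille (2002) obtains convergence with a double loop. Heskes (2002) shows that stable fixed points are local minima of the Bethe free energy and that the converse can fail. Corollary 1 gives both directions for Algorithm 1.

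Several of our tools are known. The link between GAMP fixed points and $F$ is due to Krzakala et al. (2014) and Rangan et al. (2016). If $s$ were always equal to $s^*(\mu)$, the untruncated slow update would be the generalized conditional gradient method of Mine & Fukushima (1981). So & Turner (2024) use damping in moment coordinates for expectation propagation. Separating fast and slow variables is classical (Borkar, 1997). Zhang et al. (2021) truncate a quantity before it enters a slow average, at a level that is inactive in the limit, in their analysis of target networks. Our floor is a truncation of this kind. The passage from descent to convergence of the iterates follows Absil et al. (2005).

## 8 Conclusion

Damping the first two moments makes GAMP converge for every matrix, under regularity assumptions that allow sparse and discrete priors and nonlinear channels. The algorithm keeps the single loop and the cost of GAMP, and its limits are fixed points of GAMP. It remains open whether, on i.i.d. designs, the damped iteration always reaches the fixed point predicted by state evolution.

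## A Convergence Proofs

We use the following classical result.

**Theorem 5** (Łojasiewicz, 1963). *If $V$ is real analytic near $X^*$, there are $\omega\in[1/2,1)$ and $C>0$ such that $|V(X)-V(X^*)|^\omega\le C\|\nabla V(X)\|$ in a neighborhood of $X^*$.*

Below, $C$ denotes a constant that may change from line to line. We write $w^*\doteq w(z-\tau s^*,\tau)$, evaluated at $z=Am$ and $\tau=Sv$ unless stated otherwise. The affine space $\mathcal H$ and the projection $\Pi$ are defined before Lemma 3.

### A.1 Proof of Theorem 1

*Descent.* Let $X\in\mathcal K$. Assumption 3.2 and convexity of the square give
$$(\varepsilon^+)^2\le(1-\gamma)\varepsilon^2+K^2\beta^2D/\gamma .$$
We also have $K\beta\varepsilon\sqrt D\le\gamma\varepsilon^2/2+K^2\beta^2D/(2\gamma)$. Combining these with Assumption 3.3 and $\gamma\le1$ yields
$$V^+\le V-\beta D-\frac\gamma2\varepsilon^2+\frac{5K^2\beta^2}{2\gamma}D\le V-\frac\beta2D-\frac\gamma2\varepsilon^2 .$$
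Hence $X^+\in\mathcal K$, and (2) follows by induction. Summing (2) and using $V\ge0$ proves (3). It also shows that $D_t\to0$ and $\varepsilon_t\to0$.

*Accumulation points.* The map $X\mapsto\eta$ is continuous. By Assumption 3.1, it sends $\mathcal K$ to a compact subset of the open set $\{\Lambda<\infty\}$. Thus $\hat\mu$ is continuous on $\mathcal K$, and Lemma 3(b) gives
$$\|\hat\mu-\mu\|\le C\sqrt D\quad\text{on }\mathcal K.\tag{4}$$
Let $X^*\in\mathcal K$ be an accumulation point of the iterates. At $X^*$ we have $\hat\mu=\mu$ and $s=s^*(\mu)$, so $s^+=s=g(p,\tau)$ and $u=0$. Assumption 3.1 forces $\lambda_j>\underline\lambda_j$ for all $j$. Therefore $X^*$ is a fixed point of (1). It has $v=\hat v>0$, and hence $\tau>0$.

*Convergence.* All iterates lie in $\mathcal H\times\mathbb R^M$. By Lemmas 2 and 3(c), the restriction of $V$ to this affine space is real analytic near $X^*$. We take gradients within this space. Since $V(X_t)$ is nonincreasing, it converges to $V^*\doteq V(X^*)$.

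By Lemma 2,
$$\nabla E(\mu)=-\Pi\eta^*,\qquad\eta^*\doteq\big((S^\top w^*)\,m+A^\top s^*,\ -\tfrac12S^\top w^*\big).$$
Near $X^*$ the floor is inactive, so $\eta$ is a smooth function of $(\mu,s)$ that equals $\eta^*$ when $s=s^*(\mu)$. Lemma 3(c) gives $\nabla G(\hat\mu)=\Pi\eta$, and consequently
$$\nabla F(\mu)=\big(\nabla G(\mu)-\nabla G(\hat\mu)\big)+\Pi(\eta-\eta^*).$$
Let $r\doteq\sqrt D+\varepsilon$. By (4), there is a ball $U$ around $X^*$ such that
$$\|\nabla V(X)\|\le Cr,\qquad\|X^+-X\|\le Cr\qquad\text{on }U\cap\mathcal K.\tag{5}$$
For the second bound, note that $s^+-s$ is smooth and vanishes at $s=s^*(\mu)$. Also, the cap can only shorten the step in $v$, because $v\le\bar v$. Shrink $U$ so that Theorem 5 applies on it.

If $V(X_t)=V^*$ for some $t$, then (2) gives $r_t=0$, and the sequence is constant from then on. Otherwise let $\psi_t\doteq(V(X_t)-V^*)^{1-\omega}$. Whenever $X_t\in U$, concavity, Theorem 5, (2), and (5) give
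$$\psi_t-\psi_{t+1}\ge(1-\omega)\frac{V(X_t)-V(X_{t+1})}{(V(X_t)-V^*)^\omega}\ge\frac{r_t}{C}\ge\frac{\|X_{t+1}-X_t\|}{C'}$$
for a constant $C'$. Choose $t$ such that $\|X_t-X^*\|+C'\psi_t$ is less than the radius of $U$. By induction, all later iterates stay in $U$, and their path has length at most $C'\psi_t$. The sequence therefore converges, and its limit is $X^*$. ∎

### A.2 Proof of Lemma 1

Since $\hat\mu=\nabla\Lambda(\eta)$, we have
$$G(\hat\mu)=\langle\eta,\hat\mu\rangle-\Lambda(\eta)=G(\mu)-D+\langle\eta,\hat\mu-\mu\rangle.$$
Convexity gives $G(\mu^\beta)\le G(\mu)-\beta D+\beta\langle\eta,\hat\mu-\mu\rangle$. The difference $\hat\mu-\mu$ equals $(d,\ u+2md)$, so
$$\langle\eta,\hat\mu-\mu\rangle=\langle A^\top s^+,d\rangle-\tfrac12\langle\tilde\lambda,u\rangle .$$
Assumption 3.1 implies $\tilde\lambda_ju_j\ge\lambda_ju_j$ for every $j$. Substituting $\lambda=S^\top w(p,\tau)$ finishes the proof. ∎

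### A.3 Proof of Corollary 1

By Theorem 1, a fixed point of Algorithm 1 in $\mathcal K$ is a fixed point of GAMP.

Conversely, take a fixed point of GAMP in $\mathcal K$. Consider the law proportional to
$$\exp\big((A^\top s)_j(x-m_j)-l\,(x-m_j)^2/2\big)P_j(dx).$$
Its expectation of $(x-m_j)^2$ is nonincreasing in $l$ and equals $v_j$ at $l=\lambda_j$. If $\lambda_j\le\underline\lambda_j$, this gives $u_j\le0$, contrary to Assumption 3.1. So the floor is inactive, and Algorithm 1 fixes the state.

Now let $X^*$ be a fixed point with $V(X^*)<V_0$. A neighborhood of $X^*$ in $\mathcal H\times\mathbb R^M$ lies in $\mathcal K$. On it the update is continuous, and (5) holds by the same argument as before. The function $V$ has a strict local minimum at $X^*$ exactly when $F$ has one at its moment vector.

Suppose that it does. By (2), $V$ is a Lyapunov function, so $X^*$ is stable. By Theorem 1, each nearby orbit converges to a nearby fixed point. That point is critical for $V$ by (5), so it has value $V(X^*)$ by Theorem 5. It therefore equals $X^*$.

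Suppose instead that $X^*$ is asymptotically stable. A nearby state $X\ne X^*$ is then not fixed, and its orbit tends to $X^*$. Hence $V(X)>V(X^+)\ge V(X^*)$. ∎

### A.4 Proof of Theorem 2

Take $V_0=V(X_0)$. Assumption 3.1 holds because there is no floor and $\lambda\ge0$. Direct computation gives
$$s^*(\mu)=\frac{y-Am}\Delta,\qquad E(\mu)=\frac{\|y-Am\|^2}{2\Delta}+\frac12\sum_i\log\Big(1+\frac{\tau_i}\Delta\Big).$$
Apply (8) in Lemma 3 with $\delta=(-d/\sigma^2,0)$. Assumption 4.1 gives $D\ge\|d\|^2/(2\sigma^2)$. With $K\doteq\sqrt{2\kappa}$, it follows that
$$\|Ad\|\le K\sqrt{\Delta D}.\tag{6}$$

*Assumption 3.2.* We have $s^+-s^*(\mu)=\frac\tau{\Delta+\tau}(s-s^*(\mu))$. Since $v\le\sigma^2$, each $\tau_i$ is at most $\kappa_r\Delta$, so each factor is at most $1-\gamma$. In addition, $s^*(\mu^+)-s^*(\mu)=-\beta Ad/\Delta$. Multiplying by $c=\sqrt\Delta$ and using (6) verifies the assumption.

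*Assumption 3.3.* The variance vector of $\mu^\beta$ is $v+\beta u-\beta^2d^2$. Concavity of the logarithm and $w=1/(\Delta+\tau)>0$ give
$$E(\mu^\beta)\le E(\mu)-\beta\langle s^*,Ad\rangle+\frac{\beta^2\|Ad\|^2}{2\Delta}+\frac\beta2\langle w,Su\rangle .$$
Adding Lemma 1 and using (6), we obtain
$$\begin{aligned}F(\mu^\beta)-F(\mu)&\le-\beta D+\beta\langle s^+-s^*,Ad\rangle+\frac{\beta^2\|Ad\|^2}{2\Delta}\\&\le-\beta D+K\beta\varepsilon\sqrt D+K^2\beta^2D.\end{aligned}$$

It remains to show that the cap does not increase $F$. It does not increase $E$, which is nondecreasing in $v$. For $G$, fix $j$ and let $G_j$ be the $j$-th summand of $G$. The number $m_j^+$ lies in the interior of the convex hull of the support of $P_j$, because $\hat m_j$ does and $\beta>0$. Hence $\mathrm{den}_j(h,0)=(m_j^+,v^\circ)$ for some $h$ and some $v^\circ\le\sigma^2$. For every $q$,
$$G_j(m_j^+,q)\ge hm_j^+-\Lambda_j(h,0)=G_j\big(m_j^+,(m_j^+)^2+v^\circ\big).$$
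At this mean, $G_j$ is thus a convex function of the variance with a minimum at $v^\circ\le\sigma^2$. Lowering a larger variance to $\sigma^2$ cannot increase it.

Finally, $\gamma/(5K^2)=1/(10\kappa(1+\kappa_r))$, and Theorem 1 applies. ∎

### A.5 Proof of Theorem 3

The set $\mathcal K$ does not depend on $\alpha$, $\beta$, or the floors. We choose $\alpha$, then the floors, and then $\beta$.

*The memory.* Let $0<\rho_{\min}\le\rho_{\max}$ be the extreme values of $\rho_i\doteq1-\tau_iw_i(p_i,\tau_i)$ over all $i$ and all states in $\mathcal K$. Positivity follows from Lemma 2. Put $\alpha_0\doteq\min\{1,1/\rho_{\max}\}$ and $\gamma\doteq\alpha\rho_{\min}$.

Moving any coordinate of $s$ toward that of $s^*(\mu)$ keeps a state in $\mathcal K$. The derivative of $s_i^+$ with respect to $s_i$ is $1-\alpha\rho_i\in[0,1-\gamma]$. The mean value theorem therefore gives
$$\|s^+-s^*(\mu)\|\le(1-\gamma)\|s-s^*(\mu)\|.\tag{7}$$

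*The floors.* If $\lambda_j^c=-\infty$, Assumption 3.1 is automatic for coordinate $j$. Otherwise, choose a compact set that contains $(m_j,v_j,(A^\top s^+)_j)$ for all states in $\mathcal K$ and all $\alpha\in(0,1]$.

Take any sequence $(m_n,v_n,b_n)$ in this set and any $l_n\downarrow\lambda_j^c$. Along a subsequence, $h_n\doteq l_nm_n+b_n$ converges to some $h$. Assumption 2.1 gives $\Lambda_j(h,\lambda_j^c)=\infty$, so $\Lambda_j(h_n,l_n)\to\infty$ by Fatou's lemma. The tilted laws with parameters $(h_n,l_n)$ then give vanishing mass to every bounded set. Their expectations of $(x-m_n)^2$ tend to infinity and eventually exceed $v_n$.

It follows that there is $\lambda_j^0>\lambda_j^c$ such that every floor in $(\lambda_j^c,\lambda_j^0]$ gives $u_j>0$ whenever $\tilde\lambda_j=\underline\lambda_j$. This verifies Assumption 3.1. Inequality (4) now holds as well, since its proof did not use Assumptions 3.2 and 3.3.

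*The moments.* All segments from $\mu$ to $\hat\mu$, for states in $\mathcal K$, lie in one compact convex subset of $\{q\ge m^2\}$. By Lemma 2, $s^*$ and the gradient of $E$ are Lipschitz on that set. In particular,
$$\|s^*(\mu^\beta)-s^*(\mu)\|\le C\beta\sqrt D.$$
Together with (7), this gives Assumption 3.2. We also obtain
$$E(\mu^\beta)\le E(\mu)-\beta\langle s^*,Ad\rangle+\tfrac\beta2\langle w^*,Su\rangle+C\beta^2D.$$
Adding Lemma 1 yields
$$F^+\le F-\beta D+\beta\langle s^+-s^*,Ad\rangle-\tfrac\beta2\langle w-w^*,Su\rangle+C\beta^2D.$$
On $\mathcal K$ we have $\|s^+-s^*\|\le\varepsilon$, $\|w-w^*\|\le C\varepsilon$, and $\|d\|+\|u\|\le C\sqrt D$. None of these constants depends on $\beta$. Assumption 3.3 thus holds for a large enough $K$, and Theorem 1 applies with $\beta_0=\min\{1,\gamma/(5K^2)\}$. ∎

### A.6 Proof of Theorem 4

Let $a\doteq B\|A\|$. Replace $x$ by $x/B$, $A$ by $A/\|A\|$, and $\ell_i(z)$ by $\ell_i(az)$. The iterates become $(m/B,v/B^2,as)$, while $F$ and $D$ are unchanged. We may therefore assume $B=\|A\|=c=1$. Then $\tau_i\in[0,1]$, and
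$$|w_i|\le\kappa,\qquad|\partial_pw_i|\le\kappa^{3/2},\qquad|\partial_p^2w_i|\le\kappa^2 .$$
Take $V_0=V(X_0)$. Assumption 3.1 holds because every $\lambda_j^c$ is $-\infty$.

*Scalar bounds.* We drop the index $i$. Clearly $\rho=1-\tau w\le2\kappa$. For $\tau>0$, the law $Q$ in the proof of Lemma 2 has a density $e^{-W}$ with $|W''|\le1/\tau+\kappa$. Integration by parts gives
$$\mathbb E_Q[(z-\mathbb E_Qz)W']=1,\qquad\mathbb E_Q[W'^2]=\mathbb E_Q[W''].$$
By Cauchy–Schwarz, $\tau\rho=\operatorname{Var}Q\ge1/(1/\tau+\kappa)$. Hence $\rho\in[1/(2\kappa),2\kappa]$, and (7) holds with $\gamma=1/(4\kappa^2)$.

The heat equation for $Z$ gives $\partial_\tau g=-gw-\frac12\partial_pw$ and $\partial_\tau w=\frac12\partial_p^2w-w^2+g\,\partial_pw$. Implicit differentiation of $s^*=g(z-\tau s^*,\tau)$ then yields
$$\partial_zs^*=-\frac w\rho,\qquad\partial_\tau s^*=-\frac{\partial_pw}{2\rho},\qquad\partial_\tau w^*=\frac{\tau(\partial_pw)^2}{2\rho}+\frac{\partial_p^2w}2-w^2,$$
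with the right sides evaluated at $p=z-\tau s^*$. The terms containing $g$, which may be unbounded, have cancelled. The three derivatives are at most $2\kappa^2$, $\kappa^{5/2}$, and $3\kappa^4$ in absolute value. Since $\nabla\Psi=(-s^*,w^*/2)$, the function $s^*$ is $3\kappa^{5/2}$-Lipschitz and $\nabla\Psi$ is $3\kappa^4$-Lipschitz on $\mathbb R\times[0,1]$.

*Size of a step.* Under any law on $[-1,1]$, the variance of $x$ is at most $1$, and the variance of $(x-m_j)^2$ is at most $4$. Apply (8) first with $\delta=(-d,0)$ and then with $\delta=(mu/2,-u/4)$. This gives
$$\|d\|^2\le2D,\qquad\|u\|^2\le8D.$$
Since $|d_j|\le2$, we have $\|v^+-v\|=\|\beta u-\beta^2d^2\|\le\beta\sqrt{32D}$. Consequently,
$$\|Am^+-Am\|^2+\|Sv^+-Sv\|^2\le34\beta^2D.$$

*Assumptions 3.2 and 3.3.* The Lipschitz bound for $s^*$ and (7) give
$$\varepsilon^+\le(1-\gamma)\varepsilon+18\kappa^{5/2}\beta\sqrt D.$$
The Lipschitz bound for $\nabla\Psi$ gives
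$$E^+\le E-\beta\langle s^*,Ad\rangle+\tfrac12\langle w^*,S(\beta u-\beta^2d^2)\rangle+51\kappa^4\beta^2D.$$
The column sums of $S$ are at most $1$, so $\frac12|\langle w^*,Sd^2\rangle|\le\kappa D$. Also, $\|w-w^*\|\le\kappa^{3/2}\varepsilon$. Adding Lemma 1, we find
$$F^+\le F-\beta D+3\kappa^{3/2}\beta\varepsilon\sqrt D+52\kappa^4\beta^2D.$$
Both assumptions hold with $K=18\kappa^{5/2}$. Then $\gamma/(5K^2)=1/(6480\kappa^7)\le\gamma$, and Theorem 1 applies. ∎

## B Technical Lemmas

We use three standard facts about exponential families (Brown, 1986).

- A log-Laplace transform is real analytic in the interior of its domain.
- Its gradient and Hessian there are the mean and covariance of the tilted law.
- If a nondegenerate measure on $\mathbb R$ has an everywhere finite Laplace transform, the means of its exponential tilts fill the interior of the convex hull of its support.

**Lemma 2.** *Under Assumption 2.2, the following hold for each $i$, whose index we omit.*

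*(a) We have $\rho(p,\tau)\doteq1-\tau w(p,\tau)>0$ for all $p\in\mathbb R$ and $\tau\ge0$.*

*(b) The equation $s=g(z-\tau s,\tau)$ has a unique solution $s^*(z,\tau)$. The functions $s^*$ and $w^*$ are locally Lipschitz on $\mathbb R\times[0,\infty)$. They and $\Psi$ are real analytic for $\tau>0$.*

*(c) We have $\Psi\ge0$ and $\nabla\Psi=(-s^*,w^*/2)$.*

*Proof.* We have $Z>0$ and $\partial_\tau\partial_p^kZ=\frac12\partial_p^{k+2}Z$ for $k\le2$. Hence $g$ and $w$ are continuously differentiable up to $\tau=0$. For $\tau>0$, the function $Z$ is real analytic, since up to an explicit factor it is a Laplace transform evaluated at $(p/\tau,-1/(2\tau))$.

For $\tau>0$, let $Q$ be the law with density proportional to $\ell(\cdot)\,\mathcal N(\cdot\,;p,\tau)$. Its mean is $p+\tau g$ and its variance is $\tau\rho$. Since $\rho=1$ at $\tau=0$, part (a) follows.

Let $R(s)\doteq s-g(z-\tau s,\tau)$. Then $R'=\rho>0$. At $\tau=0$ the root is $g(z,0)$. For $\tau>0$, the quantity $\tau R(s)$ equals $z$ minus the mean of $Q$ at $p=z-\tau s$. Because $\ell>0$, this mean takes every real value as $p$ varies, so a root exists. Strict monotonicity and joint continuity of $R$ make the root unique and continuous. For $\tau>0$, the implicit function theorem makes it analytic. The resulting formulas for its derivatives extend continuously to $\tau=0$, which proves (b).

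The function $\varphi(s)\doteq-\log Z(z-\tau s,\tau)-\tau s^2/2$ has derivative $-\tau R(s)$. Thus $\Psi=\max_s\varphi(s)\ge\varphi(0)\ge0$. Differentiating at the maximizer, where $g=s^*$, gives $\partial_z\Psi=-s^*$ and
$$\partial_\tau\Psi=s^*g-\tfrac12(g^2-w^*)-\tfrac12(s^*)^2=\tfrac12w^*.$$
These formulas extend to $\tau=0$ by continuity. ∎

Let $\mathcal M$ be the closed convex hull of $\{(x,x^2):x_j\in\operatorname{supp}P_j\text{ for all }j\}$. Let $\mathcal H$ be its affine hull, and let $\Pi$ be the orthogonal projection onto the linear space parallel to $\mathcal H$. The space $\mathcal H$ is smaller than $\mathbb R^{2N}$ only if some prior is supported on two points.

**Lemma 3.** *Under Assumption 2.1, the following hold.*

*(a) The sublevel sets of $G$ are compact subsets of $\mathcal M$. In particular, $v\ge0$ on them.*

*(b) Let $\hat\mu=\nabla\Lambda(\eta)$ and $D=G(\mu)+\Lambda(\eta)-\langle\eta,\mu\rangle$. Whenever $\Lambda(\eta+\delta)<\infty$,*
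$$D\ge\langle\delta,\mu-\hat\mu\rangle-\tfrac12\sup_{t\in[0,1]}\delta^\top\nabla^2\Lambda(\eta+t\delta)\,\delta.\tag{8}$$
*If $\mu$ ranges over a bounded set and $\eta$ over a compact subset of $\{\Lambda<\infty\}$, then $\|\hat\mu-\mu\|^2\le CD$.*

*(c) If $\Lambda(\eta)<\infty$, the restriction of $G$ to $\mathcal H$ is real analytic near $\nabla\Lambda(\eta)$, and its gradient at that point is $\Pi\eta$.*

*Proof.* (a) As a convex conjugate, $G$ is lower semicontinuous. The function $\Lambda$ is bounded on a ball of some radius $r>0$ around $0$, so $G(\mu)\ge r\|\mu\|-C$. If $\mu\notin\mathcal M$, choose $\delta$ with $\langle\delta,\mu\rangle>b\doteq\sup_{\mathcal M}\langle\delta,\cdot\rangle$. Then $\Lambda(t\delta)\le tb$ for all $t>0$, which gives $G(\mu)=\infty$.

(b) Insert $\eta+\delta$ into the supremum defining $G$ and apply Taylor's theorem. This gives (8). For the second claim, choose $r,H,R>0$ such that $\nabla^2\Lambda\preceq HI$ within distance $r$ of the compact set and $\|\mu-\hat\mu\|\le R$. Take $\delta=t(\mu-\hat\mu)$ with $t=\min\{1/H,r/R\}$. Then $D\ge t\|\mu-\hat\mu\|^2/2$.

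(c) The tilted law depends on $\eta$ only through $\Pi\eta$, and its covariance is positive definite on the range of $\Pi$. By the analytic inverse function theorem, $\Pi\eta\mapsto\nabla\Lambda(\eta)$ is a local analytic diffeomorphism into $\mathcal H$. Both claims now follow from the identity $G(\nabla\Lambda(\eta))=\langle\eta,\nabla\Lambda(\eta)\rangle-\Lambda(\eta)$. ∎

## C Example Details

### C.1 The Bernoulli–Gaussian Prior

For $\lambda\ge0$, the tilted law is a mixture of $\delta_0$ and $\mathcal N(ht,t)$, where $t\doteq1/(\lambda+1/\nu)\le\nu$. Put
$$k\doteq h^2t/2,\qquad b\doteq\log(1/\pi)+\tfrac12\log(\nu/t)\ge0.$$
The weight of $\delta_0$ is at most $\min\{1,e^{b-k}\}$. The variance is therefore at most
$$t+2tk\min\{1,e^{b-k}\}\le t+2t(1+b)\le\nu\big(4+2\log(1/\pi)\big).$$
The last step uses $t\log(\nu/t)\le\nu$.

### C.2 Proof of Proposition 1

Up to a factor that depends only on $\tau$,
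$$Z(p,\tau)=e^{-p^2/(2(1+\tau))}\cosh\frac p{1+\tau}.$$
Thus $g(0,\tau)=0$ and $w(0,\tau)=\tau/(1+\tau)^2$. The initial state is $(m,v,s)=(0,2/3,0)$. For all $\alpha$ and $\beta$, the variables $m$ and $s$ remain zero, and
$$v^+=f(v)\doteq\frac2{2+\exp\big(20v/(1+v)^2\big)}.$$
The map $f$ sends $[0,1]$ into itself and is strictly decreasing there. It has a unique fixed point $v^*$. Since $e^{25/9}>8$, we have $f(1/5)<1/5$, so $v^*<1/5$. Using $f(v^*)=v^*$, we compute
$$|f'(v^*)|=\frac{(1-v^*)^2}{1+v^*}\log\frac{2(1-v^*)}{v^*}>\frac8{15}\log8>1.$$
Because $f$ is injective and $v_0\ne v^*$, no iterate equals $v^*$. The sequence therefore cannot converge to this repelling point, which is its only possible limit. ∎

### C.3 Proof of Proposition 2

Let $a\doteq\sqrt\kappa$ and $M=N=n\ge4\kappa$, and let every entry of $A$ equal $a/n$. Take $P_j=\mathcal N(0,1)$, $\Delta=1$, and $y=0$. Then $\sigma=1$, $\|A\|^2=\kappa$, and $\kappa_r=\kappa/n\le1/4$.

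Start from $m_j=1$, $v_j=1$, and $s_i=0$. Every vector remains constant across its coordinates, so we treat the vectors as scalars. At every iteration $\tau,\lambda\in[0,1/4]$, and
$$s^+=\frac{\tau s-am}{1+\tau},\qquad m^+=m+\beta\,\frac{as^+-m}{1+\lambda}.$$
Suppose that $m\ne0$ and $|s|\le a|m|$, as holds initially. Then $-s^+/(am)\in[3/5,1]$. If $\beta\kappa\ge5$, it follows that
$$\frac{m^+}m\le1-\frac45\cdot\frac35\,\beta\kappa\le-\frac75 .$$
In particular, $|s^+|\le a|m|\le a|m^+|$. By induction, $|m_t|\ge(7/5)^t$. ∎
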